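# Gate Sets and Topologies for Which the Error Correction and Detection Distances of Network Codes Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yeung (2026) proved that the distances for error correction, error detection, and joint error correction and detection coincide on every error-linear channel. We prove the same conclusion under a strictly weaker hypothesis on the local encoding functions (gates), one that needs no group structure. For a finite alphabet with the Hamming weight, this hypothesis is also necessary for the distances to coincide on all networks built from a given gate set. It can be tested in polynomial time from the gate tables. When it fails, the gate set realizes every triple of finite minimum distances that any generalized network code can have, and we determine these triples. For finite abelian groups with translation-invariant graph metrics, we show that a gate set containing addition guarantees coincidence only if it is error-linear. Finally, for the Hamming weight, we characterize the topologies on which the distances coincide for every code, linear or not.

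## I. Introduction

The study of error correction in networks began with Yeung and Cai [1]. Minimum distances for linear network codes were defined by Zhang [2] and by Yang, Yeung and Zhang [3]. The latter paper also exhibited a nonlinear code whose correction and detection distances differ. Nonlinear codes are of more than formal interest, since some networks need them to reach capacity [4].

Silva and Kschischang [5] called an adversarial channel *normal* if the errors needed to confuse two codewords can be divided between the two in any proportion. They showed that one distance then governs both correction and detection, and they verified normality for linear network models.

Chen and Yeung [6] compared the distances $D_0$, $D_1$ and $D_2$ for correction, detection, and joint correction and detection. Their main theorem [6, Theorem 5.5] states that $D_0=D_1=D_2$ on every *error-linear* generalized network channel. For other channels they gave bounds, together with sufficient conditions expressed through the distances themselves. They asked when the distances coincide for nonlinear network coding, how they depend on the topology, and how erasures should be treated.

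The present paper makes four contributions.

1. We replace error-linearity by the existence of a *shift relation* for the gates (Theorem 3.3). This contains the theorem of [6] for all the weights allowed there. It also covers channels whose decoding balls come from no error-linear channel.
2. For a finite alphabet with the Hamming weight, we prove the converse (Theorem 4.5): the distances coincide for all codes built from a gate set if and only if that set has a shift relation. If the gates include a Latin square, such as addition, the converse holds for every finite connected graph metric and forces error-linearity (Theorem 4.6).
3. We determine all possible triples of finite minimum distances. For a finite alphabet with the Hamming weight, a gate set realizes either only the triples $(n,n,n)$ or all possible triples (Theorem 5.2).
4. Consider a network with min-cut $\lambda$ that consists of $\beta$ parallel branches, with the Hamming weight. The distances coincide for every code on it if and only if $\lambda=\beta$. With at least three symbols, the minimum distances coincide for every code if and only if $\lambda\le\beta+1$ (Theorem 6.1).

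The necessity statements concern classes of codes. For an individual code, deciding coincidence is coNP-hard (Remark 4.8).

Several ideas come from elsewhere. A shift relation is a form of simulation in the sense of Milner [7], and the preorder of Section IV is an analogue of the Myhill–Nerode construction. Condition (T) in that section strengthens the term condition for abelian algebras (see [8]). The algebraic step in Theorem 4.6 is the argument behind the Gumm–Smith theorem [9], [10]. The codes in Sections VI and VII use an alarm symbol, as in [11].

Section II fixes the model. Sections III and IV prove sufficiency and necessity. Section V determines the achievable minimum distances, and Section VI treats topology. Section VII gives two toy examples, and Section VIII concludes.

## II. Network Channels and Distances

### A. Generalized network codes

Let $\mathbb N=\{0,1,\dots\}$. As in [6], a *generalized network code* $(\mathcal C,F)$ has a transfer function $F:\mathcal C\times\mathcal E\to\mathcal Y$ and a weight $w:\mathcal E\to\mathbb N$ that vanishes exactly at the zero error. It is required that $|\mathcal C|\ge2$ and that $F(\cdot,0)$ be injective.

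The channel is *error-linear* if the following hold:

- $(\mathcal E,\circ)$ is a group, $(\mathcal Y,\oplus)$ is an abelian group, and $F(x,z)=g(x)\oplus h(z)$ with $h$ a homomorphism;
- $w(z\circ z')\le w(z)+w(z')$ and $w(z^{-1})=w(z)$;
- an error of weight $i+j$ is always the product of an error of weight $i$ and an error of weight $j$.

The decoding balls are $\Phi(x,i)=\{F(x,z):w(z)\le i\}$. We define the *profile* of a pair by
$$\Pi(x,x')=\{(i,j)\in\mathbb N^2:\Phi(x,i)\cap\Phi(x',j)\ne\emptyset\}.$$
This set is closed under increasing either coordinate. With $\Pi=\Pi(x,x')$ and $\min\emptyset=\infty$, the distances of [3], [6] are
$$\begin{aligned}
D_0(x,x')&=\min\{i+j:(i,j)\in\Pi,\ |i-j|\le1\},\\
D_1(x,x')&=\min\{j:(0,j)\in\Pi\},\\
D_2(x,x')&=\min\{i+j:(i,j)\in\Pi\},\\
D_2[i](x,x')&=\min\{j\ge 0:(i,i+j)\in\Pi\}.
\end{aligned}$$
Here $D_2$ is also the $\Delta$-distance of [5]. We write $d_k$ for the minimum of $D_k$ over ordered pairs of distinct codewords. It is denoted $d_k^{\min}$ in [6].

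Two kinds of profile will recur:
$$L_n=\{(i,j):i+j\ge n\},\qquad Q_m=\{(i,j):i\ge1\text{ or }j\ge m\}.$$
Exchanging the two codewords transposes a profile, which we denote by $\top$.

**Definition 2.1** (cf. [5]). A code is *normal* if $\Pi(x,x')=L_{D_2(x,x')}$ for all $x,x'\in\mathcal C$.

**Lemma 2.2.** For a normal code, $D_0=D_1=D_2$, this function is a metric (possibly with infinite values), and $D_2[i]=\max(D_2-2i,0)$.

*Proof.* Only the triangle inequality needs an argument, and we use that of [6, Theorem 5.10]. Suppose $i=D_2(x,x')$ and $j=D_2(x',x'')$ are finite. By normality, $F(x',0)\in\Phi(x,i)\cap\Phi(x'',j)$. Hence $D_2(x,x'')\le i+j$. ∎

### B. Codes built from a gate set

An *alphabet* is a set $A$, with $|A|\ge2$, together with the shortest-path distance $\rho$ of an undirected graph on $A$. It is *connected* if $\rho$ is finite. It is a *Hamming alphabet* if the graph is complete. The Lee, rank and sum-rank metrics also arise from graphs.

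A *gate set* $\mathcal K$ is any set of functions $f:A^k\to A$, where $k\ge1$ may depend on $f$.

A *network* is a finite acyclic directed multigraph $(V,E)$ with a source $s$ and a sink $t$, in which every edge lies on an $s$–$t$ path. Each edge $e\notin\mathrm{Out}(s)$ is assigned a function $f_e\in\mathcal K\cup\{\mathrm{id}\}$ and a list of arguments $e_1,\dots,e_k$ from among the edges entering its tail. An edge assigned $\mathrm{id}$ is said to *forward*.

A *run from* $x\in A^{\mathrm{Out}(s)}$ is a vector $r\in A^E$, where $r_e$ is the symbol delivered by $e$. The *intended symbol* on $e$ is $x_e$ if $e\in\mathrm{Out}(s)$, and is $f_e(r_{e_1},\dots,r_{e_k})$ otherwise. Let $w_e(r)$ be the $\rho$-distance from the intended symbol to $r_e$. The *cost* of the run is $\sum_e w_e(r)$, and its *output* is its restriction to $\mathrm{In}(t)$. The ball $\Phi(x,i)$ consists of the outputs of the runs from $x$ of cost at most $i$.

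A *$\mathcal K$-code* is such a network together with a set $\mathcal C\subseteq A^{\mathrm{Out}(s)}$ of at least two words with distinct error-free outputs.

Every $\mathcal K$-code is a generalized network code. To see this, take as errors the tuples of maps $z_e:A\to A$ of finite weight $\sum_e\sup_a\rho(a,z_e(a))$, acting on the intended symbols. For $A=\mathbb F_q$ with the Hamming distance, the balls are those of the coherent network channel in [6, Section III-B].

The *parallel composition* of networks is obtained from their disjoint union by identifying the sources and identifying the sinks. A run of the composition is a tuple of runs of the parts. Costs add, and two outputs agree exactly when they agree in every part. Hence, for any two source vectors,
$$\Pi=\Pi_1+\dots+\Pi_n,\tag{1}$$
where $\Pi_l$ is the profile of their restrictions to the $l$th part and $+$ is the sum of subsets of $\mathbb N^2$.

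## III. A Sufficient Condition Beyond Error-Linearity

In an error-linear channel, an error can be moved from one codeword to the other by inverting it. The next definition keeps only what this operation needs. Informally, $(a,b)\preceq(c,d)$ says that the pair $(c,d)$ is at least as easy to confuse as the pair $(a,b)$.

**Definition 3.1.** A *shift relation* for $\mathcal K$ is a reflexive relation $\preceq$ on $A^2$ with the following properties.

- **S1.** If $(a,a)\preceq(c,d)$, then $c=d$.
- **S2.** If $f\in\mathcal K$ is $k$-ary and $(a_l,b_l)\preceq(c_l,d_l)$ for $1\le l\le k$, then $(f(\mathbf a),f(\mathbf b))\preceq(f(\mathbf c),f(\mathbf d))$.
- **S3.** If $(a,b)\preceq(c,d)$ and $\rho(a,a')+\rho(b,b')=1$, then there are $c',d'$ with $\rho(c,c')\le1$ and $\rho(d,d')\le1$ such that $(a',b')\preceq(c',d)$ and $(a',b')\preceq(c,d')$.

On a Hamming alphabet, S3 is equivalent to the following property.

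- **S3′.** For all $a,b,c$ there are $d,d^*$ with $(a,b)\preceq(c,d)$ and $(a,b)\preceq(d^*,c)$.

Indeed, S3′ implies S3 because all distances are at most 1. Conversely, apply S3 to $(c,b)\preceq(c,b)$ and to $(a,c)\preceq(a,c)$, moving the left pair to $(a,b)$. If no move is needed, reflexivity suffices.

**Lemma 3.2.** Let $\preceq$ be a shift relation and let $i,j\in\mathbb N$. If $(a,b)\preceq(c,d)$ and $\rho(a,a')+\rho(b,b')\le i+j$, then $(a',b')\preceq(c',d')$ for some $c',d'$ with $\rho(c,c')\le i$ and $\rho(d,d')\le j$.

*Proof.* Pass from $(a,b)$ to $(a',b')$ by at most $i+j$ unit moves. By S3, we can answer the first $i$ of them in the first coordinate of the right pair, and the remaining ones in the second. ∎

**Theorem 3.3.** Let $A$ be any alphabet, and suppose that $\mathcal K$ has a shift relation. Then every $\mathcal K$-code is normal. In particular, $D_0=D_1=D_2$, and these distances are metrics.

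More precisely, let $r,r'$ be runs of finite cost from $x,x'$ with the same output. Choose $i_e,j_e\in\mathbb N$ with $i_e+j_e=w_e(r)+w_e(r')$ for every $e$. Then there are runs $\tilde r,\tilde r'$ from $x,x'$ that have a common output and satisfy $w_e(\tilde r)\le i_e$ and $w_e(\tilde r')\le j_e$ for every $e$.

*Proof.* We construct the new runs edge by edge in a topological order, maintaining
$$(r_e,r'_e)\preceq(\tilde r_e,\tilde r'_e).\tag{2}$$
Let $(a,b)$ be the intended symbols on $e$ in $r,r'$, and let $(c,d)$ be those in $\tilde r,\tilde r'$. Then $(a,b)\preceq(c,d)$. On a source edge this holds by reflexivity. On any other edge it follows from the induction hypothesis and S2.

Lemma 3.2, applied with $(a',b')=(r_e,r'_e)$, now provides $\tilde r_e,\tilde r'_e$ that satisfy (2) and the two cost bounds. For $e\in\mathrm{In}(t)$ we have $r_e=r'_e$, so (2) and S1 give $\tilde r_e=\tilde r'_e$.

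To prove normality, let $i+j\ge D_2(x,x')$, and take $r,r'$ with the same output and total cost $D_2(x,x')$. The numbers $i_e,j_e$ can be chosen with $\sum i_e\le i$ and $\sum j_e\le j$. Thus $(i,j)\in\Pi(x,x')$. ∎

**Remark 3.4** (The error-linear case). On any alphabet, the empty gate set has the shift relation defined by $\rho(c,d)\le\rho(a,b)$. In S3, no move is needed if $\rho(c,d)\le\rho(a',b')$. Otherwise $\rho(c,d)=\rho(a',b')+1$ is finite, and either of $c,d$ can take one step towards the other.

Given an error-linear channel, let $A=\mathcal Y$ and join $y$ to $y\oplus h(z)$ whenever $w(z)=1$. By the axioms on $w$, the graph is undirected, and the errors of weight at most $i$ are exactly the products of at most $i$ errors of weight 1. Hence $\Phi(x,i)$ is the $\rho$-ball of radius $i$ about $g(x)$. Theorem 5.5 of [6] is therefore the case of Theorem 3.3 in which the network is a single edge.

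**Example 3.5.** In each case below, the required properties follow directly from the definition of the relation.

1. Let $A$ be an abelian group and let $\rho$ be translation invariant. Let the gates be *affine*, that is, homomorphisms $A^k\to A$ plus constants. Put $(a,b)\preceq(c,d)$ if $b-a=d-c$.
2. Let $A$ be any group, possibly nonabelian, with the Hamming distance. Let the gates be homomorphisms $A^k\to A$. Put $(a,b)\preceq(c,d)$ if $a^{-1}b=c^{-1}d$.
3. Let $A$ be a Hamming alphabet, and let the gates be arbitrary functions of one variable. Put $(a,b)\preceq(c,d)$ if $c=d$ or $(c,d)=(a,b)$.

A nonlinear gate of two variables that has a shift relation is given in Section VII.

The same argument handles erasures, meaning errors of arbitrary value on edges known to the sink.

**Corollary 3.6.** Suppose that $\mathcal K$ has a shift relation on a Hamming alphabet. In every $\mathcal K$-code, $D_2(x,x')$ is the least size of a set $S\subseteq E$ such that some runs from $x$ and $x'$, both error-free outside $S$, have the same output. Hence all patterns of $n$ erasures are correctable if and only if $n<d_2$.

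*Proof.* The least size is clearly at most $D_2(x,x')$. Conversely, given such a set $S$, repeat the construction of (2) with $\tilde r$ error-free. Choose $\tilde r'_e$ by S3′ for $e\in S$, and let it be the intended symbol elsewhere. This shows that $(0,|S|)\in\Pi(x,x')$. ∎

## IV. Necessity of the Condition

Throughout this section, $A$ is finite and connected.

### A. Tests

**Definition 4.1.** A *step* is a map $A^2\to A^2$ of the form
$$(a,b)\mapsto\big(f(u_1,\dots,a,\dots,u_k),\ f(u'_1,\dots,b,\dots,u'_k)\big).$$
Here $f\in\mathcal K$, the variables $a,b$ occupy the same position, and the $u_l,u'_l$ are constants. A *test* is a composition of zero or more steps. It *merges* a pair if it maps that pair to one with equal coordinates. We write $(a,b)\sqsubseteq(c,d)$ if every test that merges $(a,b)$ also merges $(c,d)$.

**Lemma 4.2.** The relation $\sqsubseteq$ is reflexive and transitive, and it satisfies S1 and S2. Moreover, $(a,b)\sqsubseteq(c,d)$ implies $(b,a)\sqsubseteq(d,c)$.

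*Proof.* Reflexivity and transitivity are clear, and the empty test gives S1. A step followed by a test is again a test, so every step preserves $\sqsubseteq$. To obtain S2, replace $(a_l,b_l)$ by $(c_l,d_l)$ one position at a time and use transitivity. The last claim follows by exchanging $u_l$ and $u'_l$ in every step. ∎

**Definition 4.3.** The gate set satisfies *condition (T)* if, for all $a,b,c$ with $\rho(a,c)\le1$, there is $d$ with $\rho(b,d)\le1$ and $(a,b)\sqsubseteq(c,d)$.

A failure of (T) does not by itself give a code with unequal distances, because errors can also strike the edges that carry out a test. The next lemma deals with this by replicating the tests.

**Lemma 4.4.** If (T) fails, there is a two-word $\mathcal K$-code with profile $Q_m$ for some $m\ge2$. If $A$ is a Hamming alphabet, there is one for every $m\ge1$.

*Proof.* Fix $a,b,c$ for which (T) fails. For each $d$ with $\rho(b,d)\le1$, choose a test $T_d$ that merges $(a,b)$ but not $(c,d)$.

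Begin with one edge $e_0$ from $s$ to a node $v$. On $e_0$, let the word $x$ have the symbol $c$ and let $x'$ have the symbol $b$.

A *tester* for a test with $n$ steps is built on a new path $v\to v_1\to\dots\to v_n\to t$. Its first edge forwards $e_0$. The edge leaving $v_l$ applies the gate of the $l$th step, with the preceding path edge in the variable position. The other arguments arrive on new edges from $s$ to $v_l$, which belong to the tester. On these edges $x$ has the constants $u$ of the step, and $x'$ has the constants $u'$. If the tester is error-free, its outputs under $x$ and $x'$ are obtained by applying the test to the two symbols delivered by $e_0$.

Attach any nonempty collection of testers for the tests $T_d$. Every $T_d$ merges $(a,b)$. So changing $c$ to $a$ on $e_0$ turns the error-free output of $x$ into that of $x'$, and $(1,0)\in\Pi(x,x')$. It follows that $\Pi(x,x')=Q_m$, where $m\ge0$ is the least cost of a run from $x'$ that produces the error-free output of $x$. This cost is finite because $A$ is connected.

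Now take $N$ testers for each $T_d$. Consider a run from $x'$ that produces the error-free output of $x$, and let $d$ be the symbol it delivers on $e_0$.

- If $\rho(b,d)\le1$, then $T_d$ does not merge $(c,d)$. Each of the $N$ testers for $T_d$ must contain an error, so the cost is at least $N$.
- If $\rho(b,d)\ge2$, the cost is at least 2.

Taking $N=2$ proves the first claim. Note that the two error-free outputs are distinct whenever $m\ge1$.

On a Hamming alphabet the second case cannot occur, so $m\ge N$. Attach these testers one at a time. The output of a tester can be set to any value by one error on its last edge. Hence $m\le1$ after the first tester, and each further tester raises $m$ by at most 1. At some stage, therefore, $m=N$. ∎

### B. The characterization

**Theorem 4.5.** Let $\mathcal K$ be a gate set on a finite Hamming alphabet. The following are equivalent.

1. Every $\mathcal K$-code is normal.
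2. Every $\mathcal K$-code satisfies $D_0=D_1=D_2$.
3. There are distinct $k,l\in\{0,1,2\}$ such that every two-word $\mathcal K$-code satisfies $d_k=d_l$.
4. $\mathcal K$ satisfies (T).
5. $\mathcal K$ has a shift relation.

If $\mathcal K$ is finite, these conditions can be decided in time polynomial in $|A|$ and the total size of the gate tables.

*Proof.* Theorem 3.3 gives 5)⇒1), Lemma 2.2 gives 1)⇒2), and 2)⇒3) is immediate.

For 3)⇒4), suppose that (T) fails. By Lemma 4.4 and (1), for some $m\ge2$ there are two-word $\mathcal K$-codes with profiles $Q_m+Q_m$ and $Q_m+Q_m^\top$.

- The first profile has minimal points $(2,0)$, $(1,m)$, $(0,2m)$, so $(d_0,d_1,d_2)=(3,2,2)$.
- The second has minimal points $(m+1,0)$, $(1,1)$, $(0,m+1)$, so $(d_0,d_1,d_2)=(2,m+1,2)$.

Each equality $d_k=d_l$ fails for one of these two codes.

For 4)⇒5), condition (T) and the last claim of Lemma 4.2 show that $\sqsubseteq$ satisfies S3′. Hence $\sqsubseteq$ is a shift relation. This is the only implication that uses the Hamming distance.

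For the algorithm, form the directed graph on $A^2\times A^2$ with an arc from $(\alpha,\alpha')$ to $(S\alpha,S\alpha')$ for every step $S$. A $k$-ary gate contributes at most $k|A|^{2k-2}$ steps, so the graph has polynomial size. We have $\alpha\not\sqsubseteq\alpha'$ exactly when $(\alpha,\alpha')$ reaches a vertex whose first pair has equal coordinates and whose second pair does not. Thus $\sqsubseteq$ can be computed by graph search, and (T) can then be checked directly. ∎

### C. When error-linearity is forced

**Theorem 4.6.** Let $A$ be any finite connected alphabet. Suppose that $\mathcal K$ contains a binary gate $*$ whose table is a Latin square. Then conditions 1)–5) of Theorem 4.5 are equivalent to each other and to the following.

6. There is an abelian group structure on $A$ for which $\rho$ is translation invariant and every gate is affine.

In this case every $\mathcal K$-code has the decoding balls of an error-linear channel.

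*Proof.* The chain 5)⇒1)⇒2)⇒3)⇒4) was proved above for all finite connected alphabets. Example 3.5 gives 6)⇒5). It remains to prove 4)⇒6).

Let $a,b,c\in A$. Applying (T) along a shortest path from $a$ to $c$ and using transitivity, we find $d$ with
$$(a,b)\sqsubseteq(c,d),\qquad\rho(b,d)\le\rho(a,c).\tag{3}$$
The first relation determines $d$. Indeed, choose $u,u'$ with $a*u=b*u'$. Then $c*u=d*u'$, and this equation has only one solution $d$.

Write $d=\mu(c,a,b)$. Reflexivity and S1 give
$$\mu(a,a,b)=b,\qquad\mu(c,a,a)=c.$$
By S2, every gate $f$ commutes with $\mu$:
$$\mu(f(\mathbf c),f(\mathbf a),f(\mathbf b))=f\big(\mu(c_1,a_1,b_1),\dots,\mu(c_k,a_k,b_k)\big).\tag{4}$$

Fix $o\in A$. Since $\mu(o,o,o)=o$, the bijections $\sigma(a)=a*o$ and $\tau(a)=o*a$ commute with $\mu$. So does the operation $a+b=\sigma^{-1}(a)*\tau^{-1}(b)$, which has the two-sided identity $0=o*o$. Therefore
$$\begin{aligned}
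\mu(a,0,b)&=\mu(a+0,\,0+0,\,0+b)=a+b,\\
\mu(a,0,b)&=\mu(0+a,\,0+0,\,b+0)=b+a,\\
(a+b)+c&=\mu(a+b,\,0+0,\,0+c)=a+(b+c).
\end{aligned}$$
The table of $+$ is a Latin square, so $(A,+)$ is an abelian group. Furthermore,
$$\mu(c,a,b)=\mu((c-a)+a,\,0+a,\,0+b)=c-a+b.$$

Putting $\mathbf a=\mathbf 0$ in (4) shows that every gate is affine. By (3), no translation increases $\rho$. Applying this to inverse translations shows that every translation preserves $\rho$. This proves 6).

Finally, under 6), take additive errors $z\in A^E$ with $w(z)=\sum_e\rho(0,z_e)$. The output is an affine function of $(x,z)$. The axioms on $w$ follow from translation invariance and from splitting shortest paths. ∎

**Corollary 4.7.** In each of the following cases, every $\mathcal K$-code satisfies $D_0=D_1=D_2$ if and only if every gate is affine.

1. $A$ is a finite abelian group, $\rho$ is finite and translation invariant, and $\mathcal K$ contains addition.
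2. $A=\mathbb F_2$ with the Hamming distance, and $\mathcal K$ is arbitrary.

*Proof.* Sufficiency follows from Example 3.5. For necessity in the first case, take $o=0$ in the preceding proof, which recovers the given addition.

In the second case, (T) and S1 give $(a,a)\sqsubseteq(c,c)$ for all $a,c$. Let $(a,b)\mapsto(p(a),q(b))$ be a step. If $p$ and $q$ agree at one point, they agree at both. Hence $p(0)+p(1)=q(0)+q(1)$. Thus the effect of flipping one argument of a gate does not depend on the other arguments, and the gate is affine. ∎

**Remark 4.8.** Deciding whether $D_0=D_1=D_2$ for one given binary code is coNP-hard. Let $\varphi$ be a Boolean formula in $n$ variables with $\varphi(\mathbf0)=0$. The source sends $\mathbf u=\mathbf0$ to a node, which forwards it to $n+1$ disjoint circuits. Each circuit also receives a bit $b$ on its own source edge and sends $b\wedge\neg\varphi(\mathbf u)$ to the sink. Let $x$ have all these bits equal to 1, and let $x'$ have them all equal to 0.

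If $\varphi$ is unsatisfiable, an error-free circuit always outputs $b$, so the profile is $L_{n+1}$. If $\varphi$ is satisfiable, the profile contains $(n,0)$ but not $(0,n)$.

## V. The Achievable Minimum Distances

Let $\mathcal R$ be the set of triples $(d_0,d_1,d_2)$ of positive integers that satisfy one of the following:

- **(I)** $d_1=d_2\le d_0\le2d_2-1$;
- **(II)** $d_1>d_2\ge2$ and $d_2\le d_0\le\max(2,\,2d_2-3)$.

**Theorem 5.1.** Every generalized network code with $d_1<\infty$ has $(d_0,d_1,d_2)\in\mathcal R$.

*Proof.* The definitions give $1\le d_2\le\min(d_0,d_1)$. Choose distinct $x,x'$ and $(i,j)\in\Pi(x,x')$ with $i+j=d_2$ and $i\ge j$. If $i=j$, then $d_0=d_2$. Otherwise $(i,i-1)\in\Pi(x,x')$. In both cases
$$d_0\le\max(d_2,\,2i-1).$$
If $d_1=d_2$, this gives (I). If $d_1>d_2$, then $j\ge1$, since otherwise $D_1(x',x)=d_2$. Thus $d_2\ge2$ and $i\le d_2-1$, which gives (II). ∎

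In particular $d_2\ge\lfloor d_0/2\rfloor+1$, which improves [6, Corollary 5.8] when $d_0$ is even. The next theorem shows that there are no further restrictions.

**Theorem 5.2.** Let $\mathcal K$ be a gate set on a finite Hamming alphabet. If (T) holds, the set of triples $(d_0,d_1,d_2)$ of $\mathcal K$-codes is $\{(n,n,n):n\ge1\}$. If (T) fails, this set is all of $\mathcal R$, and two codewords suffice for every triple.

*Proof.* The first claim follows from Theorem 4.5 and from repetition codes on parallel edges.

Suppose that (T) fails, and let $(\delta_0,\delta_1,\delta_2)\in\mathcal R$. Put $\varepsilon=0$ in case (I) and $\varepsilon=1$ in case (II). Set
$$n=\delta_2-\varepsilon,\qquad p=\lceil\delta_0/2\rceil,\qquad q=\lfloor\delta_0/2\rfloor,$$
and fix $N>\max(\delta_0,\delta_1)$. The upper bounds on $\delta_0$ give $1\le p\le n$. The bound $\delta_0\ge\delta_2$ gives $q-\varepsilon\ge n-p$. By Lemma 4.4, we can compose in parallel:

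- $p$ codes with profile $Q_N$;
- if $p<n$, codes with profiles $Q_{m_1},\dots,Q_{m_{n-p}}$, where $m_l\ge1$ and $\sum m_l=q-\varepsilon$;
- if $\varepsilon=1$, one code with profile $Q_{\delta_1-n}^\top$.

Each part has two minimal points, one on each axis. By (1), a point lies in the resulting profile $\Pi$ exactly when it dominates a sum of minimal points, one from each part.

There are $\delta_2$ parts, and in each the least coordinate sum is 1. Hence $d_2=\delta_2$.

The least $i$ with $(i,0)\in\Pi$ is $n+\varepsilon(\delta_1-n)=\delta_1$. On the other hand, $(0,j)\in\Pi$ forces $j\ge N$. Hence $d_1=\delta_1$.

Choose $(1,0)$ in the first $p$ parts and the point on the second axis in all the others. The sum is $(p,q)$ if $p<n$, and it is $(p,\varepsilon)$ with $\varepsilon\le q$ if $p=n$. So $d_0\le\delta_0$.

Suppose that $(i,j)\in\Pi$, $|i-j|\le1$ and $i+j<\delta_0$. Then $j<N$, so $i\ge p$. This forces $\delta_0=2p$ and $(i,j)=(p,p-1)$, and the minimal points must be those just chosen. If $p<n$, we get $j\ge q=p$. If $p=n$, then $\delta_0=2n$, which $\mathcal R$ allows only when $\varepsilon=1$ and $\delta_2=2$. In that case $j\ge\varepsilon=1=p$. Both cases contradict $j=p-1$. Hence $d_0=\delta_0$. ∎

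**Remark 5.3.** The triple $(2,n,2)$ lies in $\mathcal R$ for every $n\ge2$. Thus the inequality $d_0\ge d_1$ stated in [6, Section IV-B] does not hold in general; the main theorem of [6] does not rely on it. The same section seeks a lower bound on $D_0$ in terms of $D_1$. No such bound can exceed 2.

## VI. Distances and Network Topology

We now fix the network and allow all functions as gates. The alphabet is a Hamming alphabet.

Declare two edges adjacent if they share an endpoint other than $s$ and $t$. The connected classes of edges are called *branches*, and the network is their parallel composition. Let $\beta$ be the number of branches, and let $\lambda_H\ge1$ be the $s$–$t$ min-cut of a branch $H$. The min-cut of the network is $\lambda=\sum_H\lambda_H$, so
$$\lambda-\beta=\sum_H(\lambda_H-1).$$

**Theorem 6.1.** For a fixed network and a fixed Hamming alphabet $A$, the following hold.

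1. Every code satisfies $\max(D_0,D_1)\le D_2+\lambda-\beta$.
2. Every code satisfies $D_0=D_1=D_2$ if and only if $\lambda=\beta$.
3. Suppose $|A|\ge3$. Every code satisfies $d_0=d_1=d_2$ if and only if $\lambda\le\beta+1$.

We need two lemmas. The first is the standard cut-set argument.

**Lemma 6.2.** The profile of any two source vectors on a branch $H$ contains $L_{\lambda_H}$.

*Proof.* Let $U\ni s$ be the source side of a minimum cut. Assign each of the $\lambda_H$ edges leaving $U$ to one of two runs, in any manner. Construct the runs in topological order. On each cut edge, the run to which it is assigned copies the symbol of the other run. No other errors occur. By induction, the runs agree on every edge whose head is outside $U$, and so they agree at the sink. ∎

Let $P_1,\dots,P_k$ be edge-disjoint $s$–$t$ paths. For $i\ne j$, write $i\to j$ if some directed path begins with the first edge of $P_i$ and ends with the last edge of $P_j$.

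**Lemma 6.3.** If $1\le k\le\lambda_H$, then $H$ contains $k$ edge-disjoint $s$–$t$ paths for which the directed graph defined by $\to$ is weakly connected.

This lemma is proved in the Appendix.

Suppose that $i\to j$, and take a path that witnesses this. Call its first edge on $P_j$ the *target*. Call its last edge on $P_i$ before the target the *tap*. The *link* $W_{ij}$ is the part of the path from the tap up to, but not including, the target. Apart from the tap, its edges lie on neither $P_i$ nor $P_j$. If $W_{ij}$ shares an edge with a third path $P_l$, then $i\to l$.

*Proof of Theorem 6.1.* We first prove the positive statements, and then construct the codes needed for the converses.

*Part 1) and sufficiency.* Fix two codewords. By Lemma 6.2, each branch profile is either $L_0$ or satisfies $L_{\lambda_H}\subseteq\Pi_H\subseteq L_1$. If $k$ branches are of the second kind, then (1) gives
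$$L_{k+\lambda-\beta}\subseteq\Pi\subseteq L_k.$$
This proves 1), and hence coincidence when $\lambda=\beta$.

Let $\lambda=\beta+1$. One branch has profile $L_0$, $L_1$, $L_2$, $Q_2$ or $Q_2^\top$, and every other branch has profile $L_0$ or $L_1$. Up to transposition, the profile of two distinct codewords is therefore $L_n$ or $L_n\setminus\{(0,n)\}$ for some $n\ge1$. In both cases
$$D_0(x,x')=D_2(x,x')=\min\big(D_1(x,x'),D_1(x',x)\big)=n.$$
Minimizing over pairs gives $d_0=d_1=d_2$.

*Conventions for the constructions.* Unless stated otherwise, the edges of the chosen paths and links forward, and all other edges send the constant 0. We list only the source and sink symbols on the chosen paths.

*Necessity in 2).* Let $\lambda_H\ge2$. By Lemma 6.3, $H$ has paths $P_1,P_2$ with $1\to2$. Let the target of $W_{12}$ send 0 if the link delivers 0, and forward otherwise. The words $11$ and $00$ are received unchanged in the absence of errors.

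One error on the first edge of $P_1$ turns the output $11$ into $00$. From $00$, an error-free path always delivers 0, so the output $11$ costs exactly two errors. The profile is $Q_2$, and $D_1\ne D_2$.

*Necessity in 3).* Let $\lambda\ge\beta+2$. If two branches have min-cut at least 2, the preceding construction and (1) give the profile $Q_2+Q_2^\top$. This profile has $d_0=2$ and $d_1=3$.

Otherwise some branch has min-cut at least 3. Take $P_1,P_2,P_3$ from Lemma 6.3 and the codewords $000$ and $111$. We will choose gates under which both words are received unchanged in the absence of errors, and such that:

- (a) the profile contains $(1,1)$;
- (b) producing either word at the sink from the other costs at least three errors.

These properties give $d_0=2<d_1$. After relabeling, weak connectivity leaves three cases.

*Case 1: $1\to2$ and $1\to3$.* Consider all edges except the source edges and the sink edges outside the three paths. Modify each of them so that it sends 2 whenever some edge entering its tail delivers 2. Changing the first edge of $P_1$ to 2 gives the output $222$ from either word, which proves (a). An error-free path delivers its source symbol or 2, which proves (b).

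In the remaining cases we may assume that no index has arrows to both of the others.

*Case 2: $1\to3$ and $2\to3$.* The edges of $W_{13}$ and $W_{23}$ other than the taps avoid all three paths. Let $X$ be the set of edges of $P_3$, $W_{13}$ and $W_{23}$. Let each edge of $X$ that is neither a tap nor a source edge compare the edges of $X$ entering its tail. It sends their common symbol if they agree, and sends 2 otherwise.

One error turns the source vector $000$ into $100$, and one error turns $111$ into $101$. In both runs the two taps deliver different symbols. If the last edge of $P_3$ delivered a symbol other than 2, then tracing back along $P_3$ and the links would show that both taps deliver that symbol. Hence both outputs are $102$, which proves (a). Property (b) follows as in Case 1.

*Case 3: $1\to2$ and $2\to3$.* Here $1\not\to3$ and $2\not\to1$. Therefore $W_{12}$ shares no edge with $P_3$ or $W_{23}$, and $W_{23}$ shares no edge with $P_1$. Also, the tap of $W_{23}$ strictly precedes the target of $W_{12}$ on $P_2$, since otherwise $1\to3$.

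Let the target of $W_{12}$ send 2 if the link and the preceding edge of $P_2$ disagree, and forward otherwise. Let the target of $W_{23}$ send 0 if its link delivers 2, and forward otherwise. The source vectors $100$ and $121$ both give the output $120$, which proves (a).

From $000$, an error-free path never delivers 1, so the output $111$ costs three errors. Suppose that $111$ gives the output $000$ with at most two errors. Each of $P_1$ and $P_2$ needs an error. So each has exactly one, and there are no others. For $P_3$ to deliver 0, the tap of $W_{23}$ must then deliver 2. The only error on $P_2$ is thus at or before this tap, and $P_2$ carries 2 from there to the sink. This contradicts the output $000$ and proves (b). ∎

## VII. Two Toy Examples

Both examples use $A=\mathbb F_3$ with the Hamming distance.

**Example 7.1** (Coincidence without error-linearity). Let $\mathcal K$ consist of the gate
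$$f(a,b)=(a^2-b^2)^2.$$
It equals 1 if exactly one argument is zero, and equals 0 otherwise. Put $(a,b)\preceq(c,d)$ if $f(a,b)=f(c,d)$ and, in addition, $a=b$ implies $c=d$.

Reflexivity and S1 are clear. For S3′, take $d=d^*=c$ if $f(a,b)=0$, and take $d=d^*=1-c^2$ otherwise. Property S2 follows from the identity
$$f\big(f(a_1,a_2),f(b_1,b_2)\big)=f\big(f(a_1,b_1),f(a_2,b_2)\big),$$
in which both sides give the parity of the number of zeros among the four symbols. Here we also use that $y,y'\in\{0,1\}$ are equal exactly when $f(y,y')=0$. By Theorem 3.3, the distances coincide on every network built from $f$.

Let one relay receive $(a,b)$ from the source and send $(a,f(a,b))$ to the sink. Then
$$\Phi(00,1)=\{00,01,02,10,20,11,21\},\qquad\Phi(10,1)=\{11,10,12,01,21,00\}.$$
In an error-linear channel, balls of equal radius are translates of one another and so have equal size. These two balls have sizes 7 and 6. Hence Theorem 3.3 strictly extends [6, Theorem 5.5].

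If addition is adjoined to $\mathcal K$, then Corollary 4.7 and Theorem 5.2 show that every triple in $\mathcal R$ occurs.

**Example 7.2** (Much detection and no correction). Let $n\ge2$ edges join $s$ to a relay, and let $n$ edges join the relay to $t$. On every outgoing edge, the relay sends the common value of its inputs if they agree, and sends 2 otherwise. Take the codewords $0^n$ and $1^n$.

One error produces the output $2^n$ from either word. To produce the other word, one must corrupt all inputs of the relay or all its outputs. Thus $(d_0,d_1,d_2)=(2,n,2)$, as in Remark 5.3. This network has $\lambda=n$ and $\beta=1$. The minimum distances first differ at $n=3$, in agreement with Theorem 6.1.

## VIII. Conclusion

The coincidence of the distances for error correction and detection rests on the ability to move an error from one codeword to the other. A shift relation provides this ability without linearity. For a finite alphabet with the Hamming weight, it is exactly the condition that a gate set must satisfy, and a gate set without one realizes every possible triple of finite minimum distances. For the Hamming weight and unrestricted gates, the corresponding condition on the topology is that every branch have min-cut 1.

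Two questions remain open.

1. What is the exact condition on a gate set for metrics other than the Hamming distance, when no gate is a Latin square?
2. Does part 3) of Theorem 6.1 also hold for the binary alphabet?

## Appendix: Proof of Lemma 6.3

Give each pair of consecutive edges of $H$ its own indeterminate. The weight of a path is the product of the indeterminates along it. Let $M$ be the matrix whose rows are the source edges of $H$ and whose columns are its sink edges. Its entry $M_{ee'}$ is the sum of the weights of all paths that begin with $e$ and end with $e'$.

We apply the Lindström–Gessel–Viennot lemma [12], [13] to the line graph of $H$. It states that a minor $\det M[I,J]$ is the signed sum of the weights of the systems of edge-disjoint paths joining $I$ to $J$. Different systems have different monomials. Hence $M[I,J]$ is nonsingular exactly when such a system exists. By Menger's theorem, $\operatorname{rank}M=\lambda_H$.

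Let $B$ be the bipartite graph on the rows and columns whose edges are the nonzero entries of $M$. Every $s$–$t$ path of $H$ determines an edge of $B$, and every vertex of $B$ lies on such an edge. If two paths share an internal node, their edges lie in the same component of $B$, because the first part of one path can be joined to the second part of the other. Since $H$ is a branch, it follows that $B$ is connected.

We show by induction on $k\le\lambda_H$ that there is a nonsingular $k\times k$ submatrix $M[I,J]$ for which the induced subgraph $B[I\cup J]$ is connected. For $k=1$, take any nonzero entry. Given such $I,J$ with $k<\lambda_H$, there are two cases.

- Some vertex of $B$ is at distance 2 from $I\cup J$. Add it together with a neighbor at distance 1. This adds one row and one column and preserves connectivity. The row or column at distance 2 has only one nonzero entry in the new submatrix. Expanding the determinant along it shows that the new submatrix is nonsingular.
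- Every vertex outside $I\cup J$ is adjacent to $I\cup J$. Since $\operatorname{rank}M>k$, the Schur complement of $M[I,J]$ has a nonzero entry. Adding the row and column of that entry preserves nonsingularity and connectivity.

Finally, take edge-disjoint paths $P_1,\dots,P_k$ joining $I$ to $J$. They define a perfect matching of $B[I\cup J]$. Contracting this matching gives the underlying undirected graph of the relation $\to$, which is therefore connected. ∎

## References

[1] R. W. Yeung and N. Cai, "Network error correction, Part I: Basic concepts and upper bounds," *Commun. Inf. Syst.*, vol. 6, no. 1, pp. 19–36, 2006.

[2] Z. Zhang, "Linear network error correction codes in packet networks," *IEEE Trans. Inf. Theory*, vol. 54, no. 1, 2008.

[3] S. Yang, R. W. Yeung, and Z. Zhang, "Weight properties of network codes," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[4] S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, "Network error correction with unequal link capacities," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

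[5] D. Silva and F. R. Kschischang, "On metrics for error correction in network coding," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

[6] Y. Chen and R. W. Yeung, "On minimum distances for error correction and detection of generalized network code," arXiv:2604.00647, 2026.

[7] R. Milner, "An algebraic definition of simulation between programs," in *Proc. 2nd Int. Joint Conf. Artificial Intelligence*, 1971.

[8] E. W. Kiss and M. A. Valeriote, "Abelian algebras and the Hamiltonian property," *J. Pure Appl. Algebra*, vol. 87, no. 1, pp. 37–49, 1993.

[9] H. P. Gumm, "Algebras in permutable varieties: Geometrical properties of affine algebras," *Algebra Universalis*, vol. 9, 1979.

[10] J. D. H. Smith, *Mal'cev Varieties*, Lecture Notes in Mathematics, vol. 554. Springer, 1976.

[11] A. Beemer, A. B. Kılıç, and A. Ravagnani, "Network decoding," arXiv:2205.14655, 2022.

[12] B. Lindström, "On the vector representations of induced matroids," *Bull. London Math. Soc.*, vol. 5, 1973.

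[13] I. Gessel and G. Viennot, "Binomial determinants, paths, and hook length formulae," *Adv. Math.*, vol. 58, 1985.
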